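# On the number of metastable states of spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two ways of counting the metastable states of a spherical spin glass at fixed positive temperature: through the solutions of the TAP equations, and through the small eigenvalues of the Langevin generator. For the pure $p$-spin model with $p\ge3$, at every temperature, we prove that the number of eigenvalues below any cutoff between $e^{-o(N)}$ and $o(N)$ grows at the exponential rate given by the TAP complexity. This confirms a prediction of Biroli and Kurchan. For finite mixtures, under a condition which holds at all sufficiently low temperatures, we prove that the subextensive eigenvalues have the same growth rate as the well separated approximate TAP solutions of admissible overlap, marginal solutions included.

## 1. Introduction.

A mean field glass is expected to have exponentially many metastable states, and much of its theory is written in terms of their growth rate, the complexity. This rate is usually obtained by counting solutions of the TAP equations [2], as was done for the spherical $p$-spin model in [3].

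Cavagna, Giardina and Parisi [1] asked whether such a calculation really counts states. They separated the minima of the TAP free energy from its saddles and found that the minima dominate at fixed energy. Their formulas have since been proved for the mean numbers [4], and the number of minima is known to concentrate [5].

This settles half of the question. Metastability is a property of the dynamics. It remains to be shown that distinct TAP solutions give distinct long-lived states and, above all, that there is no larger family of states which the TAP equations miss.

Following Gaveau and Schulman [6], Biroli and Kurchan [7] defined the number of states as the number of small eigenvalues of the generator $L$, or as $\operatorname{Tr}e^{tL}$ with $t\to\infty$ after $N\to\infty$. A saddle point evaluation of a path integral led them to the TAP complexity of the pure model. They did not expect such an agreement in models of the Sherrington–Kirkpatrick type.

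In fixed dimension and at vanishing temperature, the correspondence between minima and small eigenvalues is classical [8]. In the present regime the known results start from a given state. The dynamics near a critical point, or from a Gibbs sample, was analysed in [9] and rigorously in [10]. The spectral gap is of order one at high temperature and exponentially small at low temperature [11]. The closest result is due to Ben Arous and Jagannath [12]: for $p\ge4$, below the temperature identified in [9], exponentially many bands around deep minima have exponential exit times. We know of no sharp bound on the number of slow modes in the glassy regime.

The aim of this paper is to obtain one. We bound the trace by a difference of entropies of measures with small Fisher information, called locally stationary in [13]. We show that all such measures obey the TAP equations, however they depend on the disorder. We then use this fact in a random external field to estimate their entropy. No gap in the Hessian is needed for this upper bound, so it covers marginal states.

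Several ideas are borrowed. Small entropy production forces equilibrium relations [14]. The likelihood of a trajectory is Gaussian in the couplings [15]. Gaussian observations can be used to measure entropy and to decompose a measure [16–18]. The TAP free energy is that of many replicas in a band [19].

## 2. The complexity.

Write $\langle a,b\rangle=a\cdot b/N$ and $\|a\|^2=\langle a,a\rangle$, and keep $|a|$ for the Euclidean norm. Let $U$ be the uniform probability measure on $S=\{\|x\|=1\}\subset\mathbb R^N$. The Hamiltonian is a finite nonzero sum

$$H=\sum_{p\ge2}\beta_pH_p,\qquad H_p(x)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\tag{2.1}$$

with independent standard Gaussian couplings. The temperature is included in the $\beta_p$. The Gibbs measure is $\pi\propto e^HU$, and the generator and its Dirichlet form are

$$L=\Delta_S+\nabla_SH\cdot\nabla_S,\qquad \mathcal E(f)=\int|\nabla_Sf|^2d\pi .$$

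For an open set $\Omega\subset S$, let $\mathcal N_\Omega(r)$ be the number of Dirichlet eigenvalues of $-L$ in $[0,r]$, with multiplicity. Put $\mathcal N=\mathcal N_S$.

With $\xi(q)=\sum\beta_p^2q^p$, define

$$\begin{aligned}
V(q)&=\xi(1)-\xi(q)-(1-q)\xi'(q),& w(q)&=(1-q)^2\xi''(q),& \ell(q)&=\frac{1+w(q)}{1-q},\\
s(q)&=\tfrac12\log(1-q)-\tfrac12V(q),& \varphi(q)&=\frac q{1-q}-\xi'(q).
\end{aligned}$$

These functions satisfy

$$\varphi'=\frac{1-w}{(1-q)^2},\qquad s'=-\frac{1-q}2\,\varphi'.\tag{2.2}$$

The TAP functional and the TAP equations are

$$F(m)=\frac{H(m)}N+\frac12\log(1-q)+\frac12V(q),\qquad \nabla H(m)=\ell(q)m,\qquad q=\|m\|^2.\tag{2.3}$$

With our signs, minima of the TAP free energy are maxima of $F$. The *admissible* overlaps form the set

$$\mathcal Q=\{q\in[0,1):\varphi\ge\varphi(q)\text{ on }[q,1)\}.$$

They satisfy Plefka's condition $w(q)\le1$. Equality is the marginal case.

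Consider first the pure model $H=\beta H_p$. The nonzero solutions of (2.3) are the vectors $\sqrt q\,\sigma$, where $\sigma$ is a critical point of $H_p$ on $S$ with energy density

$$E(q)=\frac{\ell(q)q^{1-p/2}}{\beta p}=\sqrt{\frac{p-1}p}\Big(w(q)^{1/2}+w(q)^{-1/2}\Big).\tag{2.4}$$

The threshold $E_\infty=2\sqrt{(p-1)/p}$ corresponds to $w=1$. For $w\le1$, the complexity $\Sigma_0$ of [1], where the energy is $-E/\sqrt2$, reads

$$\Sigma(w)=\frac12\Big[\log\frac{p-1}w+\frac wp-\frac{p-1}{pw}-\frac{p-2}p\Big].\tag{2.5}$$

It increases on $(0,1]$, and $\Sigma(1)>0$. The function $w(q)$ has its maximum $\beta^2/\beta_*^2$ at $q=(p-2)/p$, where

$$\beta_*^2=\frac{p^{p-1}}{4(p-1)(p-2)^{p-2}}.$$

Let $q_\beta$ be the smallest $q\ge(p-2)/p$ with $w(q)\le1$. The thermal energy of a state of overlap $q$ is

$$u(q)=q^{p/2}E(q)+V(q)/\beta=\beta+\varphi(q)/(\beta p).$$

**Theorem 1.** *Let $H=\beta H_p$ with $p\ge3$ and $\beta>0$. Let $r_N>0$ satisfy $r_N=o(N)$ and $|\log r_N|=o(N)$. The following limits hold in probability.*

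*(a) We have*
$$\frac1N\log\mathcal N(r_N)\longrightarrow\Theta(\beta):=\max\Big\{0,\ \Sigma\big(\min\{1,\beta^2/\beta_*^2\}\big)\Big\}.$$
*Moreover $N^{-1}\log\operatorname{Tr}e^{t_NL}\to\Theta(\beta)$ whenever $t_N\to\infty$ and $\log t_N=o(N)$.*

*(b) Let $q\in(q_\beta,1)$ and $\Omega=\{H_p>Nu(q)\}$. If $\Sigma(w(q))>0$, then $N^{-1}\log\mathcal N_\Omega(r_N)\to\Sigma(w(q))$. If $\Sigma(w(q))<0$, then $\mathcal N_\Omega(r_N)\to0$.*

For $\beta\ge\beta_*$ the rate is $\frac12\log(p-1)-\frac{p-2}p$. Part (b) recovers the curve $\Sigma_0(E)$ from the spectrum.

For a mixture we compare the two counts in the same sample. Call $m$ an *$\varepsilon$-solution* if $q=\|m\|^2\in\mathcal Q$ and $\|\nabla H(m)-\ell(q)m\|\le\varepsilon$. Let $M(\varepsilon,\delta)$ be the largest number of $\varepsilon$-solutions at mutual distances $\|m-m'\|\ge\delta$. Let $M_q(\varepsilon,\delta)$ be the same number with $\|m\|^2=q$ prescribed.

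**Theorem 2.** *Suppose that $\mathcal Q$ is an interval. Almost surely,*
$$\lim_{t\to\infty}\limsup_N\frac{\log\operatorname{Tr}e^{tL}}N=\lim_{\varepsilon\downarrow0}\limsup_N\frac{\log\mathcal N(\varepsilon N)}N=\lim_{\delta\downarrow0}\lim_{\varepsilon\downarrow0}\limsup_N\frac{\log M(\varepsilon,\delta)}N .$$
*The same holds with $\liminf$ throughout.*

The hypothesis holds for every mixture $\xi=\beta^2\xi_0$ at large $\beta$. Indeed $\{w>1\}$ is then a single interval containing $1/2$, and $\varphi(1/2)<0$. Thus $\varphi$ has its only global minimum at the right end of that interval and increases afterwards. The hypothesis holds at all temperatures if $w$ is nonincreasing.

Below, $K$ denotes constants independent of $N$. We write $H_p(x)=NJ_p(x,\dots,x)$ with $J_p$ a symmetric $p$-linear form. A net argument gives, almost surely for large $N$,

$$|J_p(a_1,\dots,a_p)|\le K\prod\|a_i\|.\tag{2.6}$$

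In Sections 3–5 we fix a disorder sequence satisfying (2.6) and countably many further almost sure bounds, introduced when needed. All other objects may depend on this sequence, and $N$ may run along a subsequence.

## 3. The dynamics inside a state.

For a probability measure $\nu$ on $S$, let $D(\nu)$ be its relative entropy with respect to $U$. Let $\mathcal I(\nu)=4\mathcal E(\sqrt{d\nu/d\pi})$ be its Fisher information with respect to $\pi$, and $\mathcal I_U(\nu)$ the one with respect to $U$. The dimensional logarithmic Sobolev inequality on the sphere [20, Section 6.8] states that

$$D(\nu)\le\frac{N-1}2\log\Big(1+\frac{N\,\mathcal I_U(\nu)}{(N-1)(N-2)}\Big).\tag{3.1}$$

Since $\mathcal I_U\le2\mathcal I+KN$, it implies $D(\nu)\le K(N+\mathcal I(\nu))$.

Put $\rho(x)=\langle x,\nabla H(x)\rangle$. We call a sequence $\nu=\nu_N$ *stationary* if $\mathcal I(\nu)=o(N)$ and $\rho$ converges in $\nu$-probability to a constant $\rho_*$.

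We shall need an external field. Fix a rational $\theta\ge0$, sample $X_0$ from $\nu$, and set $y=\theta X_0+B_\theta$, where $B$ is an independent standard Brownian motion in $\mathbb R^N$. Let $X_t$ be the Langevin dynamics for $\Phi(x)=H(x)+y\cdot x$. In this section $L$ and $P_t$ denote its generator and semigroup. Put $m_t(x)=\mathbb E_xX_t$, and abbreviate $m_t=m_t(X_0)$. Finally, let $\hat q(\kappa)$ be the largest root in $[0,1)$ of $\varphi=\kappa$.

**Proposition 3.** *Let $\nu$ be stationary and $\kappa=\rho_*+\theta-\xi'(1)$. Then $q=\hat q(\kappa)$ exists. There is a function $C(t)$, depending only on $\kappa$ and decreasing to $q$, such that for every $t$, in probability,*

*(i) $\|m_t\|^2\to C(2t)$;*

*(ii) $\langle a,m_t-X_0\rangle\to0$ for any vectors $a=a_N(y)$ with $\|a\|\le1$;*

*(iii) $\displaystyle\|\nabla H(m_t)+y-\ell(q)m_t\|+\Big|\frac{H(X_t)-H(m_t)}N-V(q)\Big|\le K\sqrt{C(2t)-q}+o(1)$.*

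The value of $q$ at $\theta=0$ will be called the *plateau* of $\nu$. It belongs to $\mathcal Q$, and by (2.6) it is bounded away from $1$.

*Proof.* **Step 1: equilibrium relations.** We may assume $\|y\|\le K$. The drift is

$$d(x):=Lx=\nabla H(x)+y-\lambda(x)x,\qquad \lambda(x)=1-\tfrac1N+\rho(x)+\langle y,x\rangle .$$

Call a smooth scalar or vector function on $S$ *regular* if it is bounded and Lipschitz for $\|\cdot\|$, uniformly in $N$ and $y$. The functions $x,d,\rho,H/N$ are regular. A regular scalar function has $|\nabla_Sf|\le K/\sqrt N$.

The Hessian of $\Phi$ is bounded, so the Bakry–Émery estimates [20] give

$$|\nabla_SP_tf|\le e^{Kt}P_t|\nabla_Sf|,\qquad P_tf^2-(P_tf)^2\le K_t\sup|\nabla_Sf|^2.\tag{3.2}$$

Thus $P_t$ preserves regularity, and regular scalar functions of $X_t$ concentrate given the past.

The conditional law of $X_0$ is $\nu^y\propto e^{y\cdot x}\nu$, and $P_t$ is reversible for $\pi^y\propto e^{y\cdot x}\pi$. The Fisher information of $\nu^y$ with respect to $\pi^y$ has mean $\mathcal I(\nu)$. Let $W$ be a tangent field with $|W|\le K/\sqrt N$ such that $h=\operatorname{div}W+\nabla_S\Phi\cdot W$ is regular. Integration by parts gives

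$$\mathbb E\,h(X_0)^2=-\mathbb E\Big[W\cdot\Big(\nabla_Sh+h\nabla_S\log\frac{d\nu}{d\pi}\Big)(X_0)\Big]\le\frac KN+K\sqrt{\frac{\mathcal I(\nu)}N}\to0.$$

We use this twice.

First take $W=\int_0^t\nabla_SP_uf\,du$ with $f$ regular. Then $h=P_tf-f$. This proves (ii), and with (3.2) it gives $f(X_t)-f(X_0)\to0$.

Next take $W=N^{-1}\sum_i(b_i\nabla_Sa_i-a_i\nabla_Sb_i)$ with $a=m_t(\cdot)$ and $b=m_{t'}(\cdot)$. Then $h=\langle La,b\rangle-\langle a,Lb\rangle$, which is regular because $Lm_t=\partial_tm_t=P_td$. Hence

$$\langle Lm_t,m_{t'}\rangle-\langle m_t,Lm_{t'}\rangle\to0.$$

Set $C_N(t)=\langle X_0,m_t\rangle$. Condition at the earlier time and use (3.2) and these two facts. For the second line below, integrate the last relation at fixed $t+t'$. Up to errors tending to zero in probability, we get

$$\begin{gathered}
\langle X_t,X_{t'}\rangle=C_N(|t-t'|),\qquad \langle X_t,d(X_{t'})\rangle=C_N'(|t-t'|),\\
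\langle m_t,X_{t'}\rangle=\langle m_t,m_{t'}\rangle=C_N(t+t'),\\
\lambda(X_t)=\lambda_*:=1+\rho_*+\theta,\qquad H(X_t)/N=H(X_0)/N.
\end{gathered}\tag{3.3}$$

For $|t-t'|\le1$ we have $\mathbb E\|X_t-X_{t'}\|^4\le K|t-t'|^2$, from any starting point. So the errors are locally uniform in time, by Kolmogorov's criterion, and the $C_N'$ are uniformly bounded and equicontinuous. The martingale part of $X_T-X_0$ has squared norm tending to $2T$. Therefore, with probability tending to one,

$$\Big\|\int_0^Td(X_t)\,dt\Big\|\le2+2\sqrt T.\tag{3.4}$$

**Step 2: the couplings given the trajectory.** For the moment let the couplings be random, and let $X_0$ be uniform and independent of them. By the Girsanov and Itô formulas, the path on $[0,T']$ has log-density

$$\tfrac12\Phi(X_{T'})-\tfrac12\Phi(X_0)-\int_0^{T'}\Big(\tfrac12\Delta_S\Phi+\tfrac14|\nabla_S\Phi|^2\Big)(X_t)\,dt$$

with respect to the diffusion generated by $\Delta_S$. This is a concave quadratic function of the couplings. The prior density of $J_p$ is proportional to $e^{-N\|J_p\|^2/2}$, for the Hilbert tensor norm induced by $\langle\cdot,\cdot\rangle$. Hence the couplings are Gaussian given $y$ and the path.

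A directional derivative of a Gaussian log-density is a centred Gaussian variable, whose variance is minus the second derivative. Let $A$ be a $p$-tensor depending on the path, and put $f_A(x)=\langle A,x^{\otimes p}\rangle$. Differentiating along the symmetrization of $A$, we find that

$$Z(A)=-J_p(A)+\frac{\beta_p}2\Big[f_A(X_{T'})-f_A(X_0)-\int_0^{T'}Lf_A(X_t)\,dt\Big]\tag{3.5}$$

is conditionally centred Gaussian. Its variance is at most $R(A)^2/N$, where

$$R(A)^2=\|A\|^2+\frac{\beta_p^2}2\int_0^{T'}N|\nabla f_A(X_t)|^2dt .$$

We choose $2\le k\le p$, a rational $r\ge0$, and positive integers $\tau,T$. Put $T'=T+\tau+r$ and

$$z_t=X_t-\frac1\tau\int_0^\tau X_{t+u}\,du,\qquad A=\frac1T\int_0^Tv_1\otimes\dots\otimes v_{p-k}\otimes z_t^{\otimes(k-1)}\otimes z_{t+r}\,dt,$$

where $\|v_i\|\le1$. By multilinearity, $\sup_v|Z(A)|$ is at most twice the maximum over a fixed net of size $e^{KN}$. Enumerate the tuples $(p,k,r,\tau,T)$. The event

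$$\sup_v|Z(A)|\le b\,\sup_vR(A)\quad\text{for each of the first $N$ tuples}\tag{3.6}$$

fails with probability at most $2Ne^{KN-b^2N/8}$.

By Markov's inequality and the Borel–Cantelli lemma, for every large integer $b$ and every rational $\theta$, the failure probability given the couplings is almost surely eventually at most $e^{-b^2N/10}$. We include this among our conditions on the disorder. It does not involve $\nu$.

Replacing the uniform initial law by $\nu$ costs relative entropy $D(\nu)\le KN$. By the entropy inequality, (3.6) then fails with probability at most $K/b^2$.

**Step 3: passage to a limit.** Consider any events whose probabilities are bounded below along a subsequence. It suffices to find one outcome in each of them, along a further subsequence, for which (i) and (iii) hold with a function $C$ determined by $\kappa$.

Taking $b$ large and diagonalizing, we choose outcomes for which (3.6) holds, (3.4) holds eventually for each integer $T$, and (3.3) holds locally uniformly. We may also assume that $C_N\to C$ locally in $C^1$. From now on everything is deterministic.

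By (3.3), $C\ge0$ and $C(t+t')^2\le C(2t)C(2t')$. So $C$ is convex and, being bounded, decreases to a limit $q$. Since $C(0)=1$ and $C'(0)=-1$, we have $q<1$.

Put $m=m_{t_N}$, where $t_N\to\infty$ slowly enough that $\|m\|^2$, $\langle m,X_t\rangle$ and $\langle m,m_t\rangle$ tend to $q$, locally uniformly in $t$. Define

$$\zeta_t=X_t-m,\qquad c(t)=C(|t|)-q,\qquad g(t)=C'(|t|).$$

Write $f_N(t)\simeq a_N$ if

$$\lim_{T\to\infty}\limsup_N\sup_v\Big|\frac1T\int_0^Tf_N(t)\,dt-a_N\Big|=0,$$

where the supremum is over all test vectors of norm at most one that appear. Then

$$|\langle v,\zeta_t\rangle|\simeq0,\qquad\langle v,d(X_t)\rangle\simeq0.\tag{3.7}$$

The second relation is (3.4). The first follows from $c(\infty)=0$ and

$$\Big(\frac1T\int_0^T\langle v,\zeta_t\rangle^2dt\Big)^2\le\frac1{T^2}\int_0^T\!\!\int_0^T\langle\zeta_t,\zeta_{t'}\rangle^2dt\,dt'.$$

**Step 4: the reaction term.** We claim that for $2\le k\le p$ and rational $r\ge0$,

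$$J_p\big(v_1,\dots,v_{p-k},\zeta_t^{\otimes(k-1)},\zeta_{t+r}\big)\simeq\beta_p\prod_i\langle v_i,m\rangle\Big[c(0)^{k-1}c(r)-\int_0^rc(u)^{k-1}C'(r-u)\,du\Big].\tag{3.8}$$

For a function $f$ put $f_\tau(u)=f(u)-\tau^{-1}\int_0^\tau f(u-u')\,du'$. By (3.3),

$$\langle z_t,X_{t+u}\rangle\to c_\tau(u),\qquad\langle z_t,d(X_{t+u})\rangle\to g_\tau(u).$$

Both limits are integrable on $\mathbb R$, since $c$ has bounded variation. This is the purpose of $z_t$: we have no rate of decay for $c$ itself. The limit of $\langle z_t,z_{t+u}\rangle$ is then integrable too.

Since $k\ge2$, every term of $f_A(X_{t'})$ and of $\nabla f_A(X_{t'})$ contains a factor $\langle z_\cdot,X_{t'}\rangle$. In the limit $N\to\infty$ it follows that $\|A\|^2$, $|f_A(X_{t'})|$ and $\sqrt N|\nabla f_A(X_{t'})|$ are all $O(1/T)$. The constants depend on $\tau$ and $r$ but not on $v$ or $t'$. So $R(A)^2=O(1/T)$, and (3.5) and (3.6) give

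$$J_p(A)=-\frac{\beta_p}2\int_0^{T'}Lf_A(X_t)\,dt+O(T^{-1/2})+o(1).\tag{3.9}$$

For bounded vectors $a_i$ we have

$$L\prod_i\langle a_i,x\rangle=\sum_i\langle a_i,d(x)\rangle\prod_{j\ne i}\langle a_j,x\rangle+O(1/N).$$

Insert this in (3.9) and integrate first over the time in the definition of $A$. The factors containing $z$ give integrals over $\mathbb R$, up to boundary effects which vanish as $T\to\infty$. By (3.7) we may replace each $\langle v_i,X_t\rangle$ by $\langle v_i,m\rangle$, and then discard the terms containing $\langle v_i,d(X_t)\rangle$. Thus, as $N\to\infty$ and then $T\to\infty$, $J_p(A)$ differs by $o(1)$ from

$$-\frac{\beta_p}2\prod_i\langle v_i,m\rangle\int_{\mathbb R}\Big[(k-1)c_\tau(u)^{k-2}g_\tau(u)c_\tau(u-r)+c_\tau(u)^{k-1}g_\tau(u-r)\Big]du.$$

Now let $\tau\to\infty$. Then $\lim_N\|z_t-\zeta_t\|\to0$, so (2.6) allows us to replace $z$ by $\zeta$ in $J_p(A)$. Also $c_\tau\to c$ uniformly, while $g_\tau-g$ has $L^1$ norm at most $2$ and supremum at most $2/\tau$. Each term contains a factor $c$, which vanishes at infinity. We may therefore drop the subscripts $\tau$ in the integral.

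On $u<0$ and on $u>r$ the integrand is then a total derivative. These regions contribute $-c(0)^{k-1}c(r)$ and $-c(r)^{k-1}c(0)$. After an integration by parts, the interval $[0,r]$ contributes

$$c(r)^{k-1}c(0)-c(0)^{k-1}c(r)+2\int_0^rc(u)^{k-1}C'(r-u)\,du .$$

The sum gives (3.8).

**Step 5: the equations.** Expand $\nabla H(m+\zeta_t)$ in powers of $\zeta_t$ in the relation $\langle d(X_t),\zeta_{t+r}\rangle\simeq C'(r)$. The terms linear in $\zeta$ vanish by (3.7), and the terms of $\nabla H$ of higher order are given by (3.8). With $G(u)=\xi'(C(u))-\xi'(q)$, we obtain

$$C'(r)=-(\lambda_*-G(0))\,c(r)-\int_0^rG(u)C'(r-u)\,du .$$

By continuity this holds for all $r\ge0$. At $r=0$ it says that $\lambda_*-G(0)=1/(1-q)$, that is, $\varphi(q)=\kappa$. The equation then becomes

$$C'(r)=-C(r)+\kappa(1-C(r))-\int_0^r\xi'(C(u))C'(r-u)\,du,\qquad C(0)=1.\tag{3.10}$$

This is the mode coupling equation of [21]. By Gronwall's lemma it determines $C$ from $\kappa$.

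Since $C$ decreases, (3.10) implies $C'\ge(1-C)(\kappa-\varphi(C))$ for $r>0$. By convexity $C'<0$ as long as $C>q$. Hence $\varphi>\kappa$ on $(q,1)$, and $q=\hat q(\kappa)$.

The same expansion with $r=0$ gives

$$\begin{aligned}
\langle v,\nabla H(X_t)\rangle&\simeq\langle v,\nabla H(m)\rangle+\big[G(0)-(1-q)\xi''(q)\big]\langle v,m\rangle,\\
H(X_t)/N&\simeq H(m)/N+V(q).
\end{aligned}$$

With (3.7), the first line yields $\|\nabla H(m)+y-\ell(q)m\|\to0$. With (3.3), the second yields $(H(X_t)-H(m))/N\to V(q)$. Since $\|m_t-m\|^2\to C(2t)-q$, we obtain (iii). Finally, (i) is part of (3.3). ∎

## 4. The entropy of a state.

We first show that a stationary measure cannot be too small. The nondecreasing function $\hat q$ has finitely many jumps. For a plateau $q$, define

$$\Lambda(q)=\sum\big(s(q')-s(q'')\big),$$

where the sum runs over the jumps $q'\to q''$ of $\hat q$ to the right of $\varphi(q)$. In particular, $\Lambda(q)=0$ if $[q,1)\subset\mathcal Q$.

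**Proposition 4.** *A stationary sequence with plateau $q$ satisfies $\limsup D(\nu)/N\le-s(q)+\Lambda(q)$.*

*Proof.* Take $y$ as in Section 3, and let $a=\mathbb E[X_0\mid y]$. By Proposition 3(ii),

$$\mathbb E\|a\|^2=\mathbb E\langle a,X_0\rangle=\mathbb E\langle a,m_t\rangle+o(1).$$

Use Cauchy–Schwarz and (i), and let $t\to\infty$. For rational $\theta$ this gives

$$\liminf_N\mathbb E\|X_0-a\|^2\ge1-\hat q(\varphi(q)+\theta).$$

Both sides are monotone in $\theta$, so the bound holds for almost every $\theta$.

The mutual information satisfies $\frac d{d\theta}I(X_0;y)=\frac N2\mathbb E\|X_0-a\|^2$ [16]. Fatou's lemma and (2.2) give

$$\liminf_N\frac{I(X_0;y)}N\ge\frac12\int_0^\theta\big(1-\hat q(\varphi(q)+\theta')\big)d\theta'=s(q)-\Lambda(q)-s\big(\hat q(\varphi(q)+\theta)\big).$$

The part of $y$ tangent to $S$ at $X_0$ is centred Gaussian given $X_0$. Hence $\mathbb E\,\mathcal I_U(\nu^y)=\mathcal I_U(\nu)+\theta(N-1)$. By (3.1) and Jensen's inequality,

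$$\mathbb ED(\nu^y)/N\le\tfrac12\log(K+\theta)+o(1),$$

with $K$ independent of $\theta$. Now use $D(\nu)=\mathbb ED(\nu^y)-I(X_0;y)$. As $\theta\to\infty$ we have $s(\hat q(\varphi(q)+\theta))+\frac12\log\theta\to0$, and the claim follows. ∎

From now on $\theta=0$. For the opposite bound we use bands. Put $\mathcal F(\nu)=N^{-1}\big(\int H\,d\nu-D(\nu)\big)$. Say that $\nu$ is *$\delta$-centred at $m$* if

$$\int\langle v,x-m\rangle^2d\nu\le\delta^2\quad\text{for all }\|v\|\le1.$$

Let $F_\eta$ be $F$ with $\log(1-q)$ replaced by $\log(1-q+\eta)$.

**Lemma 5.** *Almost surely, for every $\eta>0$ the following statements hold.*

*(a) There is $\delta>0$ such that, for large $N$, $\mathcal F(\nu)\le F_\eta(m)+\eta$ whenever $\|m\|\le1$ and $\nu$ is $\delta$-centred at $m$.*

*(b) For each positive rational $q\in\mathcal Q$ and large $N$, every $m$ with $\|m\|^2=q$ admits an $\eta$-centred $\nu$ with $\mathcal F(\nu)\ge F(m)-\eta$.*

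*Proof.* Let $B_n(m,\varepsilon)\subset S^n$ consist of the tuples with $|\langle x^i-m,m\rangle|\le\varepsilon$ for all $i$ and $|\langle x^i-m,x^j-m\rangle|\le\varepsilon$ for all $i\ne j$.

(a) Take $\varepsilon=n^{-2}$ and $\delta=n^{-4}$. On $B_n$ we have $\|x^i-m\|^2\le1-q+2\varepsilon$, so

$$U^{\otimes n}(B_n)\le(1-q+2\varepsilon)^{n(N-1)/2}.$$

On this set the Gaussian variable $\sum_i[H(x^i)-H(m)-\nabla H(m)\cdot(x^i-m)]$ has variance at most $nNV(q)+KN$. By (2.6), the linear terms sum to at most $KN\sqrt n$. Apply Markov's inequality at each of the $e^{KN\log n}$ points of a $\delta$-net. Almost surely, for large $N$ and all $m$ in the net,

$$\frac1{nN}\log\int_{B_n}e^{\sum_iH(x^i)}dU^{\otimes n}\le F_\eta(m)+Kn^{-1/2},$$

provided $n$ is large in terms of $\eta$.

If $\nu$ is $2\delta$-centred at a net point, then $\nu^{\otimes n}(B_n)\ge1-Kn^{-2}$. We may assume $D(\nu)\le K_\eta N$, since otherwise the claim is trivial. The Gibbs variational inequality, applied to $\nu^{\otimes n}$ conditioned on $B_n$, bounds the left side below by $\mathcal F(\nu)-K_\eta n^{-2}-o(1)$. Taking $n$ large proves (a).

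(b) We use two known results. Let $f_q$ be the limiting free energy of the spherical model with covariance

$$\xi_q(t)=\xi(q+(1-q)t)-\xi(q)-(1-q)\xi'(q)t.$$

First, by Subag [19], for fixed $q\in(0,1)$ and $\eta>0$ there are arbitrarily large $n$ and arbitrarily small $\varepsilon$ such that, outside an event of exponentially small probability,

$$\frac1{nN}\log\int_{B_n(m,\varepsilon)}e^{\sum_iH(x^i)}dU^{\otimes n}\ge\frac{H(m)}N+\frac12\log(1-q)+f_q-\eta$$

for all $m$ with $\|m\|^2=q$. Second, $f_q=\xi_q(1)/2$ if $\xi_q(t)+t+\log(1-t)\le0$ on $[0,1)$ [22]. This last expression vanishes at $0$ and has derivative $-(1-q)[\varphi(q+(1-q)t)-\varphi(q)]$. Thus

$$f_q=V(q)/2\qquad\text{for }q\in\mathcal Q.\tag{4.1}$$

Let $\nu$ be a marginal of $\pi^{\otimes n}$ conditioned on $B_n(m,\varepsilon)$. Superadditivity of relative entropy gives $\mathcal F(\nu)\ge F(m)-\eta$. The Gram matrix of the $x^i-m$ has norm at most $4+n\varepsilon$, so $\nu$ is $(4/n+\varepsilon)^{1/2}$-centred at $m$. ∎

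**Proposition 6.** *For every $\eta>0$ there is $\delta>0$ with the following property. For every stationary sequence with plateau $q$, every $\varepsilon>0$ and large $N$, we have $M_q(\varepsilon,\delta)\ge1$ and*
$$D(\nu)\ge-Ns(q)-\log M_q(\varepsilon,\delta)-N\eta .$$

*Proof.* Let $\tilde m$ be $m_t$ rescaled to norm $\sqrt q$. By Proposition 3 we can fix $t$ so that, with probability tending to one, $\tilde m$ is an $\varepsilon$-solution within distance $\delta$ of $m_t$. On this event, which depends only on $X_0$, let $a$ be a point nearest to $\tilde m$ in a maximal $\delta$-separated family of $\varepsilon$-solutions of overlap $q$. Otherwise give $a$ one extra value.

Let $\mu_a$ be the law of $X_t$ given $a$. Except for the extra value, (3.2) shows that $\mu_a$ is $3\delta$-centred at $a$. Given $\eta'>0$, Lemma 5(a) yields, for small $\delta$,

$$\frac{D(\mu_a)}N\ge\frac{\mathbb E[H(X_t)-H(a)\mid a]}N-\frac12\log(1-q+\eta')-\frac{V(q)}2-\eta'.$$

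By Proposition 3(iii), with $t$ large enough, the first term on the right has mean at least $V(q)-K\delta-o(1)$. Since $q$ is bounded away from $1$, we can choose $\eta'$ and $\delta$ independently of $q$ so that $\mathbb ED(\mu_a)\ge-N(s(q)+\eta/2)$.

The law $\nu_t$ of $X_t$ satisfies $D(\nu_t)\ge\mathbb ED(\mu_a)-\log(M_q+1)$. Relative entropy with respect to $\pi$ decreases in time, and the mean energy changes by $o(N)$. Therefore $D(\nu)\ge D(\nu_t)-o(N)$. ∎

## 5. The low spectrum.

The next result turns the two entropy bounds into a bound on the number of eigenvalues.

**Proposition 7.** *Let $\Omega=\{\rho>\rho_0\}$, with $\rho_0=-\infty$ allowed, and let $r_N=o(N)$. Any sequence of $N$ on which $\mathcal N_\Omega(r_N)\ge1$ has a subsequence, and a value $q=\hat q(\kappa)$ with $\kappa\ge\rho_0-\xi'(1)$, such that*
$$\mathcal N_\Omega(r_N)\le M_q(\varepsilon,\delta)\,e^{N(\Lambda(q)+2\eta)}$$
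*eventually, for every $\varepsilon>0$ and every pair $\eta,\delta$ from Proposition 6.*

*Proof.* The operator $-L$ is unitarily equivalent to

$$-\Delta_S+\tfrac14|\nabla_SH|^2+\tfrac12\Delta_SH\ \ge\ -\Delta_S-KN.$$

The spherical harmonics of degree $k$ have eigenvalue at least $k/2$ and multiplicity at most $\binom{N+k-1}k$. Hence

$$\operatorname{Tr}e^L\le e^{KN}.\tag{5.1}$$

Choose $O(\sqrt N)$ smooth functions $\chi_j$ of $\rho$, supported in intervals of length $N^{-1/2}$, with $\sum\chi_j^2=1$ and $\sum|\nabla_S\chi_j|^2\le K$. Then

$$\sum_j\mathcal E(\chi_jf)\le\mathcal E(f)+K\int f^2d\pi .$$

By the min–max principle, one of the corresponding open windows $\Omega'\subset\Omega$ satisfies $\mathcal N_{\Omega'}(r_N+K)\ge\mathcal N_\Omega(r_N)/(K\sqrt N)$. Along a subsequence, the values of $\rho$ in this window converge to some $\rho_*\ge\rho_0$.

Let $k_t$ be the Dirichlet heat kernel of $\Omega'$ with respect to $\pi$, and let $Z(t)$ be its trace. Choose $t=t_N\to\infty$ with $t(r_N+1)=o(N)$. Then

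$$\log Z(2t)\ge\log\mathcal N_\Omega(r_N)-o(N)\ge-o(N).\tag{5.2}$$

Sample $(X',X)$ with density $k_t(x',x)^2/Z(2t)$ with respect to $\pi\otimes\pi$. Both marginals equal $\mu=h^2\pi/Z(2t)$, where $h(x)^2=k_{2t}(x,x)$. By Jensen's inequality,

$$\begin{aligned}
I(X';X)&=\log Z(2t)-2\,\mathbb E\log\frac{h(X')h(X)}{k_t(X',X)}\\
&\ge\log Z(2t)-2\log\frac{\iint h(x')k_t(x',x)h(x)\,d\pi\,d\pi}{Z(2t)}\ \ge\ \log Z(2t).
\end{aligned}\tag{5.3}$$

The last step holds because the semigroup is a contraction and $\int h^2d\pi=Z(2t)$.

Let $\nu_{x'}$ be the law of $X$ given $X'=x'$. The spectral theorem, the convexity of $\log Z$, (5.1) and (5.2) give

$$\mathbb E\,\mathcal I(\nu_{X'})=-4(\log Z)'(2t)\le4\,\frac{\log Z(1)-\log Z(2t)}{2t-1}=o(N).$$

By convexity of the Fisher information, $\mu$ is stationary. Let $q$ be its plateau.

Choose $\varepsilon_N\to0$ such that $\mathcal I(\nu_{X'})\le\varepsilon_NN$ with probability tending to one. Every sequence of these good measures is stationary with plateau $q$, so Proposition 4 holds uniformly over them. The others contribute $o(N)$ to $\mathbb ED(\nu_{X'})$, because $D\le K(N+\mathcal I)$. Applying Proposition 6 to $\mu$, we find

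$$I(X';X)=\mathbb ED(\nu_{X'})-D(\mu)\le\log M_q(\varepsilon,\delta)+N(\Lambda(q)+\eta+o(1)).$$

Combine this with (5.2) and (5.3). ∎

Conversely, an approximate solution carries a state, even when it is not a local maximum of $F$.

**Lemma 8.** *Suppose that $[q,1)\subset\mathcal Q$, $\|a_N\|^2\to q$ and $\|\nabla H(a_N)-\ell(q)a_N\|\to0$. There is a stationary sequence with plateau $q$ for which $\|m_t-a_N\|^2\to C(2t)-q$ in probability, for every $t$.*

*Proof.* Write $a=a_N$. Lemma 5(b) and a diagonal argument give measures $\nu_0$ which are $o(1)$-centred at $a$ and satisfy $\mathcal F(\nu_0)\ge F(a)-o(1)$.

We first show that $\rho\to\rho_*:=\varphi(q)+\xi'(1)$ in $\nu_0$-probability. For rational $b$, the function $H+bN\rho=\sum\beta_p(1+bp)H_p$ is again a mixture. By the TAP equation, its TAP functional at $a$ equals $F(a)+b\rho_*+O(b^2)+o(1)$.

Suppose that $\{\rho>\rho_*+\varepsilon\}$ has probability bounded below along a subsequence. Conditioning on this event preserves $o(1)$-centring. Lemma 5(a) for the perturbed mixture then gives $\mathcal F\le F(a)-b\varepsilon+O(b^2)+o(1)$ for the conditioned measure, when $b>0$. The complementary piece either has $\mathcal F\le F(a)+o(1)$, or has vanishing mass and $\mathcal F\le K$. Now $\mathcal F(\nu_0)$ exceeds the weighted mean of the two pieces by at most $(\log2)/N$. For small $b$ this is a contradiction. The other tail is treated with $b<0$.

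Next let $\nu$ be any sequence of measures, and let $W$ be the quadratic Wasserstein distance from $\nu$ to $\nu_0$ for the norm $\|\cdot\|$. We claim that

$$\mathcal F(\nu)\le F(a)+KW^2+o(1).\tag{5.4}$$

Couple $X\sim\nu$ and $X^0\sim\nu_0$ optimally, and observe $Y=\vartheta X+B_\vartheta$. The conditional covariance $\Gamma$ of $X$ satisfies $\frac d{d\vartheta}\mathbb E\operatorname{Tr}\Gamma=-\mathbb E\operatorname{Tr}\Gamma^2$ [17]. For fixed $k$ there is therefore $\vartheta\le k/N$ with

$$\mathbb E\operatorname{Tr}\Gamma^2\le N^2/k,\qquad I(X;Y)\le k/2.$$

Except with probability $1/(k\delta^4)$, the conditional law of $X$ is $\delta$-centred at $a'=\mathbb E[X\mid Y]$. Lemma 5(a) gives $\mathcal F(\nu)\le\mathbb EF_\eta(a')+2\eta+o(1)$ for large $k$.

Let $\tilde X^0$ be a conditionally independent copy of $X^0$ given $Y$. The law of the pair has relative entropy at most $k/2$ with respect to $\nu_0^{\otimes2}$. Under $\nu_0^{\otimes2}$ the overlap $\langle X^0-a,\tilde X^0-a\rangle$ tends to zero in probability, so it does under the law of the pair as well. Hence $\mathbb E\|\mathbb E[X^0\mid Y]-a\|^2\to0$, and

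$$\mathbb E\|a'-a\|^2\le2W^2+o(1).$$

The logarithmic term of $F_\eta$ is concave, and the other terms have bounded second derivatives. The TAP equation therefore gives

$$F_\eta(a')\le F(a)+O(\eta)+o(1)+K\|a'-a\|^2.$$

Letting $\eta\to0$ proves (5.4).

Finally let $\nu_t$ be the Langevin evolution of $\nu_0$, and put $\mathcal J=N^{-1}\int_0^\tau\mathcal I(\nu_t)\,dt$. The entropy production identity gives $\mathcal J=\mathcal F(\nu_\tau)-\mathcal F(\nu_0)$. The measures $\nu_t$ are transported by the velocity field $-\nabla_S\log(d\nu_t/d\pi)$, so $W(\nu_t,\nu_0)^2\le\tau\mathcal J$ for $t\le\tau$. By (5.4),

$$\mathcal J\le K\tau\mathcal J+o(1).$$

With $\tau=1/(2K)$ we get $\mathcal J\to0$. Thus some $\nu_t$ has Fisher information $o(N)$ and is at distance $o(1)$ from $\nu_0$. Under it $\rho\to\rho_*$ and $\langle a,x\rangle\to q$. Its plateau is $q$, because $\varphi$ increases strictly on $[q,1)$. Proposition 3(i) and (ii) complete the proof. ∎

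**Lemma 9.** *Let $f_1,\dots,f_M\in H_0^1(\Omega)$ have norm one in $L^2(\pi)$ and satisfy $\mathcal E(f_i)\le r/100$, with $r>0$. If there are disjoint sets $A_i$ with $\int_{A_i}f_i^2d\pi\ge1/2$, then $\mathcal N_\Omega(r)\ge M/4$.*

*Proof.* Let $\Pi$ be the spectral projection on $[0,r]$. Then $\|f_i-\Pi f_i\|_{L^2}\le1/10$. The normalized functions $g_i\propto f_i1_{A_i}$ are orthonormal, and

$$\|\Pi g_i\|_{L^2}\ge\int g_i\,\Pi f_i\,d\pi\ge2^{-1/2}-\tfrac1{10}>\tfrac12 .$$

Hence $\operatorname{Tr}\Pi\ge\sum_i\|\Pi g_i\|_{L^2}^2\ge M/4$. ∎

*Proof of Theorem 2.* Under the hypothesis $\Lambda$ vanishes. By Proposition 7 and a diagonal argument, for each $\eta$ there is $\delta$ such that, for each $\varepsilon$, some $\varepsilon'>0$ satisfies

$$\mathcal N(\varepsilon'N)\le e^{2\eta N}M(\varepsilon,\delta)\quad\text{for large }N.$$

Conversely, we claim that for all $\delta,\varepsilon'>0$ there is $\varepsilon>0$ with

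$$\mathcal N(\varepsilon'N)\ge M(\varepsilon,\delta)/(4N)\quad\text{for large }N.$$

Otherwise the inequality fails along a subsequence with $\varepsilon=\varepsilon_N\to0$. From a largest separated family, keep at least a fraction $1/N$ whose overlaps lie in one interval of length $1/N$. We may assume that these intervals converge to a point $q$. By (2.6) we have $q<1$, so $q\in\mathcal Q$.

Lemma 8 applies to every sequence of retained points, and hence uniformly to all of them. Choose $t$ with $C(2t)-q<\delta^2/9$. The sets $\{x:\|m_t(x)-a\|<\delta/2\}$ are disjoint for distinct retained points $a$. Lemma 9, applied to the square roots of the densities given by Lemma 8, now yields a contradiction.

These two bounds prove the second equality of the theorem. The first follows from (5.1), which gives, for $t\ge1$,

$$e^{-tr}\mathcal N(r)\le\operatorname{Tr}e^{tL}\le\mathcal N(r)+e^{KN-(t-1)r}.\tag{5.5}$$

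This completes the proof. ∎

## 6. The pure model at all temperatures.

We now prove Theorem 1. Let $H=\beta H_p$ and $h=H_p/N$, so that $\rho=\beta ph$. Three tasks remain: to bound $M_q$, to control $\Lambda$, and to produce exponentially small eigenvalues.

**The number of approximate solutions.** For fixed $\sigma$, the matrix $\nabla_S^2H_p(\sigma)+ph(\sigma)$ is a scaled GOE matrix [4]. Its spectral measure concentrates at speed $N^2$ [23] around the semicircle law $\mathrm{sc}$ of radius $2\sqrt{p(p-1)}$. By (2.6), interlacing and a net argument, the convergence is almost surely uniform in $\sigma$.

Put $\omega(E)=\int\log|x-pE|\,\mathrm{sc}(dx)$. If $E$ and $w\le1$ are related by (2.4), then

$$\omega(E)=\frac12\log\frac{p(p-1)}w+\frac w2,\qquad \Sigma(w)=\frac12(1-\log p-E^2)+\omega(E).\tag{6.1}$$

Fix $\delta>0$ and a positive $q\in\mathcal Q$, and put $E=E(q)$ and $\varepsilon=\eta^{3/2}$. Let $\sqrt q\,\sigma$ be an $\varepsilon$-solution, and let $\mathcal H=\nabla_S^2H_p(\sigma)$. Consider the tangent ellipsoid

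$$\|\mathcal Hv\|^2+\eta^{1/2}\|v\|^2\le\eta^2$$

and its image under $v\mapsto\sqrt{1-\|v\|^2}\,\sigma+v$. This map does not decrease volume, so the image has $U$-measure at least

$$\eta^N\det(\mathcal H^2+\eta^{1/2})^{-1/2}e^{-o(N)}\ge\eta^Ne^{-N(\omega(E)+o_\eta(1))}.$$

Since $\|v\|\le\eta^{3/4}$, the images of $\delta$-separated solutions are disjoint for small $\eta$. By Taylor's formula they lie in the set

$$\big\{\|\nabla_SH_p\|\le\eta+K\eta^{3/2},\ |h-E|\le K\eta^{3/4}\big\}.$$

At a fixed point, $\nabla_SH_p$ has independent components of variance $p$ and is independent of $h$. So this set has mean measure at most $\eta^N\exp N[\frac12(1-\log p-E^2)+o_\eta(1)]$. Apply Markov's inequality and the Borel–Cantelli lemma, with rational approximations of the parameters. Almost surely, for all such $q$ and $\delta$,

$$\lim_{\varepsilon\downarrow0}\limsup_NN^{-1}\log M_q(\varepsilon,\delta)\le\Sigma(w(q)).\tag{6.2}$$

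For $q=0$ we have $M_0\le1$. Related estimates for approximate critical points appear in [24].

**The jump.** If $\beta\le\beta_*$, then $\varphi$ increases and $\Lambda=0$. If $\beta>\beta_*$, then $\varphi$ first increases, then decreases up to $q_\beta$, and then increases again.

The value $\varphi(q_\beta)$ decreases with $\beta$. It vanishes at the dynamical transition $\beta_d$, where $q_\beta=(p-2)/(p-1)$ and $\beta_d^2pq_\beta^{p-1}=p-2$. For $\beta\ge\beta_d$ every plateau is at least $q_\beta$, and again $\Lambda=0$.

For $\beta_*<\beta<\beta_d$, let $q_-\in(0,q_\beta)$ be the other root of $\varphi=\varphi(q_\beta)$. The plateaus below $q_\beta$ lie in $[0,q_-)$, where $w$ is increasing and less than $1$. All of them have $\Lambda=\Lambda_\beta:=s(q_-)-s(q_\beta)$.

**Lemma 10.** *For $\beta_*<\beta<\beta_d$ we have $\Lambda_\beta+\max\{0,\Sigma(w(q_-))\}\le\Sigma(1)$.*

*Proof.* The function $\psi=\varphi-\varphi(q_\beta)$ is positive on $(q_-,q_\beta)$ and vanishes at both ends. All integrals below are over this interval.

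By (2.2) and an integration by parts, $\Lambda_\beta=\frac12\int\psi$. Since $\varphi'(q_\beta)=0$, its derivative in $\beta^2$ is $\frac p2\int(q_\beta^{p-1}-q^{p-1})\,dq>0$. At $\beta_d$ we have $q_-=0$, and substitution gives

$$\Lambda_{\beta_d}=\tfrac12\log(p-1)-\tfrac{p-2}p=\Sigma(1).$$

Hence $\Lambda_\beta\le\Sigma(1)$.

Next put $G(q)=\Sigma(w(q))+s(q)$, using formula (2.5) also for $w>1$. We must show that $G(q_\beta)\ge G(q_-)$. Differentiation gives $G'=\gamma\psi'$, where

$$\gamma=\frac{p-2-pq}{2\beta^2p^2q^{p-1}(1-q)}-\frac{(p-2)(1-q)}{2pq},$$

$$-\gamma'=\frac{\big((p-1)(1-q)-1\big)^2}{2q^2w(q)}+\frac{(p-2)\,\psi'}{2\beta^2p^2(p-1)q^p}.$$

Now $G(q_\beta)-G(q_-)=\int\psi\,(-\gamma')$. The first term of $-\gamma'$ gives a nonnegative contribution. So does the second, because

$$\int\psi\psi'q^{-p}\,dq=\frac p2\int\psi^2q^{-p-1}\,dq\ge0.\qquad ∎$$

Proposition 7, (6.2) and Lemma 10 give $\limsup N^{-1}\log\mathcal N(r_N)\le\Theta(\beta)$ almost surely.

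In part (b) we have $\Omega=\{\rho>\varphi(q)+\xi'(1)\}$. The plateau $q'$ supplied by Proposition 7 is therefore at least $q$. Thus $\Lambda(q')=0$ and $\Sigma(w(q'))\le\Sigma(w(q))$. This gives the upper bound in (b), and shows that $\mathcal N_\Omega(r_N)$ is eventually zero when $\Sigma(w(q))<0$.

**Exponentially small eigenvalues.** We use bands around critical points, as in [12, 25]. The bands need not be disjoint, because the map $m_t$ will separate them.

Fix $q>q_\beta$ with $\Sigma(w(q))>0$, and let $E=E(q)>E_\infty$. By [4, 5], for each $\eta>0$ the number of critical points with $h\in(E,E+\eta)$ is $e^{N\Sigma(w(q))+o(N)}$ with probability tending to one.

Condition on $\sigma$ being critical with $h(\sigma)=E$. On the latitude $\langle x,\sigma\rangle=a$, the field $H$ then has mean $N\beta a^pE$ and covariance $N\xi_{a^2}$. The mean $e^HU$-mass of the points with $\langle x,\sigma\rangle\approx a$ and $h(x)\approx u$ therefore has exponential rate

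$$\Psi(a,u)=\beta u+\frac12\log(1-a^2)-\frac{\beta^2(u-a^pE)^2}{2V(a^2)} .$$

The derivative of $\max_u\Psi(\sqrt{q'},u)$ in $q'$ is $\frac12\beta p\,q'^{\,p/2-1}(E-E(q'))$, and $E(q')$ increases strictly near $q$. So $\Psi$ has a strict local maximum $\Psi_*$ at $(\sqrt q,u(q))$.

For small $\delta$, let $\chi$ be a smooth function supported in the disc of radius $\delta$ around this point, and equal to $1$ on the disc of radius $\delta/2$. Put $f_\sigma(x)=\chi(\langle x,\sigma\rangle,h(x))$.

For some $c>0$, the set where $\nabla_Sf_\sigma\ne0$ has mean mass at most $e^{N(\Psi_*-4c)}$. The same bound holds for the part of the band $|\langle x,\sigma\rangle-\sqrt q|\le1/N$ on which $|h-u(q)|>\delta/4$. By (4.1) and Gaussian concentration, the whole band has mass at least $e^{N(\Psi_*-c)}$, outside an event of exponentially small probability. By Markov's inequality and the concentration of the top GOE eigenvalue, the bounds

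$$\mathcal E(f_\sigma)\le e^{-cN}\int f_\sigma^2\,d\pi,\qquad f_\sigma\not\equiv0,\qquad\nabla_S^2H_p(\sigma)\le-\tfrac p2(E-E_\infty)\tag{6.3}$$

hold with conditional probability at least $1-e^{-c'N}$. For small $\eta$ this remains true when the conditioned energy is anywhere in $(E,E+\eta)$.

The uniform semicircle law bounds all Hessian determinants at these energies by $\exp N(\omega(h(\sigma))+c'/2)$. Insert this bound in the Kac–Rice formula, and use (6.1) and the fact that the complexity decreases with $E$. With probability tending to one, at most $e^{N(\Sigma(w(q))-c'/3)}$ of these critical points violate (6.3). Hence $e^{N\Sigma(w(q))+o(N)}$ of them satisfy it. By (2.6) and the Hessian bound, these points are separated by a distance $\delta_0>0$ which does not depend on $\delta$ or $\eta$.

Consider any points $\sigma_N$ and any measures with $\mathcal I\le1$ supported where $(\langle x,\sigma_N\rangle,h(x))$ is within $\delta_N\to0$ of $(\sqrt q,u(q))$. Such a sequence is stationary with plateau $q$. By Proposition 3,

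$$\|m_t-\sqrt q\,\sigma_N\|^2\to C(2t)-q .$$

Fix a deterministic $t$ for which this limit is less than $q\delta_0^2/8$. Arguing by contradiction, we see that almost surely, for all small $\delta$ and large $N$, every measure with $\mathcal I\le1$ carried by the support of some $f_\sigma$ gives mass at least $1/2$ to

$$A_\sigma=\{x:\|m_t(x)-\sqrt q\,\sigma\|<\sqrt q\,\delta_0/2\}.$$

A small deterministic $\delta$ therefore has this property with probability as close to one as we wish. The sets $A_\sigma$ of our separated critical points are disjoint, and $e^{-cN}\le r_N/100$ eventually. Lemma 9 gives

$$\mathcal N_\Omega(r_N)\ge e^{N\Sigma(w(q))-o(N)}$$

for $\Omega=\{h>u'\}$ with any $u'<u(q)$.

The function $u$ increases on $(q_\beta,1)$. Letting $q$ decrease to the value in part (b) proves the lower bound there. Letting $q\downarrow q_\beta$, and using $\mathcal N\ge\max\{1,\mathcal N_\Omega\}$, proves the lower bound in part (a). The statement on the trace follows from (5.5), with $r=1/t_N$ on the left and $r=N/\sqrt{t_N}$ on the right. This completes the proof of Theorem 1. ∎

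## 7. Conclusions.

In the pure spherical model, the complexity of the TAP minima is the growth rate of the number of slow modes of the dynamics. This holds at every temperature and on every diverging subexponential time scale. Saddles, marginal states and excitations inside the states do not change the rate. The counting procedure examined in [1] thus measures the quantity it was designed to measure.

For mixtures whose admissible overlaps form an interval, the dynamical and TAP counts also agree, provided that approximate solutions are counted and $t\to\infty$ after $N\to\infty$. This does not require the quenched and annealed complexities to coincide.

Our estimates are on the exponential scale and give no lower bound on the spectral gap. For general mixtures, Proposition 7 leaves the error $\Lambda$, which we have absorbed only in the pure model. It would also be interesting to find a spectral meaning for the saddle complexities $\Sigma_k$ of [1], for which the natural candidate is the Witten Laplacian on $k$-forms.
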